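\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bits}{\{\pm1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bn}{\boldsymbol n}
\newcommand{\bell}{\boldsymbol\ell}
\newcommand{\Ind}{\mathbf 1}
\DeclareMathOperator*{\E}{\mathbb E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\free}{free}

\title{Monotone decision trees are learnable to high accuracy\\ in polynomial time, even with nasty noise}
\author{Claude}
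\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that monotone functions computed by size-$s$ decision trees over $\bits^d$ can be learned to error $\eps$ from uniform random examples in time $\poly(d,s)\cdot 2^{\polylog(1/\eps)}$. The algorithm of O'Donnell and Servedio takes time $\poly(d)\cdot s^{O(1/\eps^2)}$, which is polynomial only for constant $\eps$. Ours stays polynomial down to $\eps=2^{-(\log s)^{1/7}}$. This is far below $1/\sqrt{\log s}$, the accuracy at which monotone trees stop being simpler in degree than general ones. The algorithm also tolerates nasty noise at a rate of about $\eps/\sqrt{\log s}$. This improves on the rate $\eps/\log s$ known for impurity-based algorithms in quasipolynomial time, and for constant $\eps$ it nearly matches a known statistical query lower bound. The algorithm grows a greedy tree implicitly on a smoothed copy of the target. The smoothing is learned from the previous hypothesis, and each repetition halves the error.
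\end{abstract}

\section{Introduction}

No polynomial-time algorithm is known for learning decision trees from uniform random examples. A tree of size $s$ can compute the parity of $\log s$ unknown features, and then no feature is correlated with the label. Monotonicity is the standard way around this obstacle. If the target is monotone, every relevant feature is correlated with the label, and these correlations are what impurity-based algorithms such as CART and C4.5 look for.

\paragraph{Prior work on learning monotone decision trees.}
O'Donnell and Servedio~\cite{OS07} proved that a monotone size-$s$ tree has total influence at most $\sqrt{\log s}$, and deduced a learning algorithm with running time $\poly(d)\cdot s^{O(1/\eps^2)}$. Blanc, Lange, Qiao, and Tan~\cite{BLQT21} gave a proper learner with a better dependence on $\eps$, but it is superpolynomial in $s$. Blanc, Lange, Malik, and Tan~\cite{BLMT22}, whose work is our starting point, showed that impurity-based algorithms learn this class in quasipolynomial time even when an adversary corrupts both features and labels. In each of these bounds the exponent of $s$ grows as $\eps$ shrinks (Table~\ref{tab}). We know of no earlier polynomial-time guarantee for any $\eps=o(1)$, even without noise.

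One reason is that parities come back at small error. Take the majority of $\log s$ features and overwrite its middle layer with an arbitrary function, say a parity. The result is monotone, and the layer has mass $\Theta(1/\sqrt{\log s})$. Below this error a learner must find Fourier coefficients of degree $\Omega(\log s)$. Searching for them among any $\omega(\log s)$ candidate features takes superpolynomial time. The value computed on one thin layer can also decide which features the next thin layer uses.

\subsection{Our contributions}

Our main result removes $\eps$ from the exponent of $s$, at a cost that is quasipolynomial in $1/\eps$ alone.

\begin{theorem}[Learning monotone decision trees to high accuracy; see Theorem~\ref{thm:main} for formal version]\label{thm:main-intro}
Monotone size-$s$ decision trees over $\bits^d$ can be learned to error $\eps$ from uniform random examples in time
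\[
\poly(d,s)\cdot 2^{\tilde O(\log^6(1/\eps))},
\]
even under nasty noise of rate $\eta\le c\,\eps\big/\sqrt{\log s\cdot\log((\log s)/\eps)}$, where $c>0$ is an absolute constant.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & Running time & Nasty noise guarantee\\
\midrule
\cite{OS07} & $\poly(d)\cdot s^{O(1/\eps^2)}$ & none stated\\
\cite{BLQT21} & $\poly(d)\cdot (s/\eps)^{O(\log((\log s)/\eps))}$ & none stated\\
\cite{BLMT22} & $\poly(d)\cdot s^{O((\log s)/\eps^2)}$ & $\eps/\log s$\\
Theorem~\ref{thm:main-intro} & $\poly(d,s)\cdot 2^{\polylog(1/\eps)}$ & $\eps/\sqrt{\log s\cdot\log((\log s)/\eps)}$\\
\bottomrule
\end{tabular}
\caption{Learning monotone size-$s$ trees from uniform examples. Noise rates omit constant factors.}
\label{tab}
\end{table}

\paragraph{Optimality of Theorem~\ref{thm:main-intro}.}
Once $\eps\le 0.1/\sqrt{\log s}$, every learner needs $s^{\Omega(1)}$ labels, even with membership queries~\cite[Claim 3.13]{BCOST15}. So between this error and $2^{-(\log s)^{1/7}}$, our dependence on $s$ is optimal up to the constant in the exponent.

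For the noise rate, the results of Dachman-Soled et al.~\cite{DFTWW15} on monotone $(\log s)$-juntas show that statistical query algorithms need complexity $d^{\Omega(\eta\sqrt{\log s}/\log\log s)}$ under label noise of rate $\eta$. So for constant $\eps$, no polynomial-time statistical query algorithm exceeds our noise rate by more than a factor of $O((\log\log s)^{3/2})$. We do not obtain a polynomial dependence on $1/\eps$, which remains open.

\paragraph{Learning how to smooth the target.}
The proof turns a hypothesis of error $\alpha$ into one of error $\alpha/2$. It has two ingredients. In this overview, assume that $d\le\poly(s)$ and that $k\approx\log((\log s)/\eps)$ is at most $(\log s)^{1/7}$. Call an edge of the cube \emph{sensitive} if the target $f$ differs at its endpoints.

\begin{theorem}[A rough hypothesis locates the sensitive edges; see Theorem~\ref{thm:rates} for formal version]\label{thm:rates-intro}
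From any hypothesis of error $\alpha\ge\eps$, one can efficiently mark $O(\log s)$ edges at each point of the cube so that a random point has $O(\alpha k\sqrt{\log s})$ unmarked sensitive edges in expectation.
\end{theorem}

A misclassified point can have $\log s$ sensitive edges, so the obvious bound is of order $\alpha\log s$. The saving of nearly a square root comes from monotonicity. Now run a random walk that avoids the marked edges, for a small multiple of $1/(k\sqrt{\log s})$ units of time. Averaging $f$ over this walk gives a function $F$ that is \emph{closer to $f$ than the hypothesis we started from}. Ordinary noise would blur the thin layers, whereas this walk moves along them. The second ingredient says that $F$ is nevertheless smooth enough to be useful.

\begin{theorem}[Estimating covariances at deep leaves; see Theorem~\ref{thm:estimate} for formal version]\label{thm:estimate-intro}
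For any efficiently evaluable tree of depth $\poly((\log s)/\eps)$, the covariances between $F$ and the features at a typical leaf can be estimated from $\poly(s)$ corrupted examples, in polynomial time.
\end{theorem}

A typical leaf of such a tree contains no example at all. Theorem~\ref{thm:estimate-intro} lets us run a covariance-based splitting rule to this depth anyway, computing one path at a time. The function $F$ is almost monotone, so this rule produces a tree close to $F$, and hence close to $f$. Appendix~\ref{apx:related} describes the origins of the tools we use.

\section{Preliminaries}

\paragraph{Notation.}
Random points and leaves are in boldface, and $\bx$ is uniform on $\bits^d$. Norms of functions refer to this distribution, $\|\cdot\|$ is the Euclidean norm of a vector, and $\log$ is base $2$. We write $\dist(g,h)=\Pr[g(\bx)\ne h(\bx)]$, and $x^{\oplus i}$ for $x$ with bit $i$ flipped. Let
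\[
\partial_i g(x)=\tfrac12\big(g(x^{i\to1})-g(x^{i\to-1})\big),\qquad \nabla g=(\partial_1g,\dots,\partial_dg).
\]
The target $f:\bits^d\to\bits$ is monotone, so $\partial_if\in\{0,1\}$.

\paragraph{Decision trees.}
The size of a tree is its number of leaves, and no path queries a variable twice. We identify a leaf $\ell$ with its subcube. We write $|\ell|$ for its depth, $\free(\ell)$ for its unqueried variables, and $\bell$ for the leaf reached by $\bx$.

Fix a tree of size at most $s$ that computes $f$, where $s\ge2$, and let $Q(x)$ be the set of variables it queries on $x$. Then
\begin{equation}\label{eq:path}
\textstyle\sum_i\partial_if(x)\le|Q(x)|\qquad\text{and}\qquad\Pr[|Q(\bx)|>j]\le s2^{-j}.
\end{equation}

We use three published results. The first is the two-function OSSS inequality.

\begin{fact}[\cite{OSSS05}]\label{fact:osss}
Let $g:\bits^m\to\bits$ be computed by a tree that queries variable $i$ with probability $q_i$ on a uniform input. For every $F:\bits^m\to\R$, we have $\Cov[g,F]\le\sum_iq_i\E|\partial_iF|$.
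\end{fact}

For a tree of size $s$ we have $\sum_iq_i\le\log s$, since the expected depth equals the entropy of the leaf. The next two algorithms use membership queries. We only run them on functions that we have built ourselves.

\begin{fact}[\cite{BLQT21}]\label{fact:blqt}
Given queries to $g:\bits^m\to\bits$ at distance $\mathrm{opt}$ from the size-$s$ trees, one can find with high probability a size-$s$ tree within $\mathrm{opt}+\eps$ of $g$, in time $\poly(m)\cdot(s/\eps)^{O(\log((\log s)/\eps))}$.
\end{fact}

\begin{fact}[\cite{GKK08}]\label{fact:gkk}
In the same setting, one can find with high probability a circuit within $\mathrm{opt}+\eps$ of $g$, in time $\poly(m,s,1/\eps)$.
\end{fact}

\subsection{Parameters and efficiency}\label{sec:conventions}

Let $\eps\le1/2$. Fix an integer $D=O(\log(ds))+\tilde O(\log^6(1/\eps))$ such that
\begin{equation}\label{eq:params}
D\ge\log(ds)\quad\text{and}\quad D\ge C_0k^6\log^2k,\qquad\text{where }k:=\lceil\log(D/\eps)\rceil\ge2.
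\end{equation}
Here $C_0$ is a large absolute constant, chosen after all others. Put $\delta:=2^{-k}\le\eps/D$. By \eqref{eq:path}, $\E|Q(\bx)|^2=O(D^2)$.

Our goal is running time $2^{O(D)}$. A function is \emph{efficient} if it is given by a circuit of size $2^{O(D)}$. A tree is efficient if the map from $x$ to its leaf is. The tree itself may be much larger. We write \emph{w.h.p.} for failure probability $O(2^{-20k})$.

We often need a family of $2^{O(d)}$ expectations of efficiently samplable variables bounded by $2^{O(D)}$. In that case we average over one fixed list of $2^{O(D)}$ random seeds. By Hoeffding's inequality and a union bound, w.h.p.\ this gives a deterministic efficient function that is within $2^{-CD}$ of all these expectations, for any desired constant $C$. We call this \emph{fixing the seeds}.

\subsection{Random walks with state-dependent rates}

\begin{definition}[Rate function]\label{def:rate}
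A \emph{rate function} is a map $u:\bits^d\to[0,1]^d$ such that $u_i(x)$ does not depend on $x_i$, and $\sum_i(1-u_i(x))\le14D$ for all $x$. Its \emph{roughness} at $x$ is the vector $r(x)$ with entries $r_j(x)=\sum_i|u_i(x)-u_i(x^{\oplus j})|$.
\end{definition}

A rate function defines a walk $(\bx_t)_{t\ge0}$. Each coordinate has an independent Poisson clock of rate $1$. When clock $i$ rings in state $x$, a uniform bit is proposed. With probability $u_i(x)$ the ring is \emph{accepted} and the bit overwrites $x_i$. Otherwise the ring is \emph{refused}.

Since $u_i$ does not depend on $x_i$, each update preserves the uniform distribution. Let $P_tg(x)=\E[g(\bx_t)\mid\bx_0=x]$. Then $P_t=e^{-tL}$, where $L$ is self-adjoint and $\E[g\cdot Lg]=\sum_i\E[u_i(\partial_ig)^2]\ge0$. So $P_t$ is self-adjoint with spectrum in $[0,1]$. We only use times $t=O(k)$, for which the walk can be simulated efficiently with negligible error.

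\subsection{Learning with adversarial noise}

In the nasty noise model~\cite{BEK02}, $n$ clean examples $(x_a,f(x_a))$ are drawn with independent uniform $x_a$. An adversary inspects them and replaces at most $\eta n$ by examples of its choice. The learner sees the resulting list $(\hat x_a,\hat y_a)_{a\le n}$. Its error is measured against $f$ under the uniform distribution.

\section{Proof of Theorem~\ref{thm:rates-intro}: A rough hypothesis locates the sensitive edges}

In the formal statement, an edge is marked to the extent that its rate is below $1$.

\begin{theorem}[Formal version of Theorem~\ref{thm:rates-intro}]\label{thm:rates}
There is an absolute constant $C_1\ge1$ such that the following holds. Given an efficient $h:\bits^d\to\bits$ with $\dist(h,f)\le\alpha$, where $\alpha\ge\eps$, one can construct in time $2^{O(D)}$ an efficient rate function $u$ that w.h.p.\ satisfies
\begin{enumerate}
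\item[(i)] $\sum_i\E[u_i\,\partial_if]\le C_1\alpha k\sqrt D$, and
\item[(ii)] $\|r(x)\|\le2^{4k}$ for every $x$.
\end{enumerate}
\end{theorem}

We cannot afford to apply Fact~\ref{fact:blqt} to $h$ itself. We can afford it on a random $1/k$ fraction of the variables, with the others fixed. On the leaves of the resulting local trees $f$ is nearly constant, and we apply the martingale argument of \cite{OS07} to the set where it deviates.

\begin{lemma}[Local trees cover most sensitive edges]\label{lem:local}
In the setting of Theorem~\ref{thm:rates}, one can construct an efficient map $x\mapsto A(x)\subseteq[d]$ such that $|A(x)|\le14D$, the event $i\in A(x)$ does not depend on $x_i$, and w.h.p.
\[
\E\Big[\sum_{i\notin A(\bx)}\partial_if(\bx)\Big]=O(\alpha k\sqrt D).
\]
\end{lemma}

\begin{proof}
Assign each variable independently and uniformly to one of $k$ blocks $R_1,\dots,R_k$. Let $D'=\lceil6D/k\rceil$, and let $\nu$ be the fraction of points $x$ for which $|Q(x)\cap R_b|>D'$ for some $b$. By \eqref{eq:path} with $j=3D$ and a Chernoff bound, $\E[\nu]\le2^{-2D}+ke^{-D/k}\le2^{-22k}$. So w.h.p.\ $\nu\le\delta^2$. Fix such a partition.

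\emph{The construction.} For each block $b$ and each assignment $z$ to the variables outside $R_b$, run Fact~\ref{fact:blqt} on the restriction $h_z$, with size $2^{D'}$ and error $\eps$. This takes $\poly(d)\,2^{O((D'+k)k)}=2^{O(D)}$ steps and queries. By repetition and testing, the failure probability can be made so small that one fixed seed works for all $(b,z)$. Truncate the output at depth $2D'$, which changes it on at most a $2^{-D'}$ fraction of inputs. Call the result $T_{b,z}$.

Let $A(x)\cap R_b$ be the set of variables that $T_{b,z}$ queries on $x$, where $z$ is the part of $x$ outside $R_b$. Evaluating $A(x)$ takes only $k$ runs of the learner. We have $|A(x)|\le2kD'\le14D$. Whether a tree queries $i$ does not depend on $x_i$, which gives the second property.

\emph{The bound for one block.} Fix $b$ and let $g(x)$ be the output of $T_{b,z}$ on $x$. Truncating the restricted tree of $f$ at depth $D'$ gives a tree of size at most $2^{D'}$, whose distance from $f_z$ is at most $\nu$ on average over $z$. By the triangle inequality,
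\[
\dist(g,f)\le2\alpha+\nu+\eps+2^{-D'}\le4\alpha.
\]
The pairs $(z,\text{ leaf of }T_{b,z})$ partition the cube into subcubes, which we call cells. On a cell, $g$ is constant and the free variables are $I=R_b\setminus A(x)$. Define
\[
M(x)=\sum_{i\in Q(x)\cap I}x_i.
\]
Conditioned on a cell, $M$ is the final value of a martingale with $\pm1$ increments, so it has mean zero. For $i\in I$, again conditioned on the cell,
\[
\E[\partial_if]=\E[f\bx_i]=\E\big[f\bx_i\Ind[i\in Q(\bx)]\big].
\]
The second equality holds because on a leaf of the tree of $f$ that does not query $i$, the function $f$ is constant and $\bx_i$ is unbiased. Summing over $i$ and averaging over cells gives
\[
\E\Big[\sum_{i\in R_b\setminus A(\bx)}\partial_if\Big]=\E[fM]=\E[(f-g)M].
\]
The martingale has at most $D'$ increments except with probability $\nu$. With $a=2\sqrt{D'k}=O(\sqrt D)$, Azuma's inequality gives $\Pr[|M|>a]\le2e^{-2k}+\nu\le3\delta^2$. Since $|M|\le|Q|$, Cauchy--Schwarz yields
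\[
\E[(f-g)M]\le8\alpha a+2\sqrt{3\delta^2\,\E|Q|^2}=O(\alpha\sqrt D)+O(\eps).
\]
Summing over the $k$ blocks proves the lemma.
\end{proof}

The set $A(x)$ may vary wildly with $x$. A tiny amount of noise repairs this. Let $\bn\in\bits^d$ have independent entries, each equal to $-1$ with probability $\xi:=\eps/D^2$, and let $\odot$ denote the entrywise product. The following is a form of the level-$1$ inequality~\cite{OD14}.

\begin{lemma}[Gradient of a smoothed indicator]\label{lem:level1}
Let $B:\bits^d\to\{0,1\}$ and $a(x)=\E[B(x\odot\bn)]$. Then $\|\nabla a(x)\|\le\frac1{2\xi}\,a(x)\sqrt{2\ln(1/a(x))}$.
\end{lemma}

\begin{proof}
Let $\bz=x\odot\bn$. We have $\partial_ja(x)=(1-2\xi)\E[\partial_jB(\bz)]$ and $\Cov[B(\bz),\bz_j]=4\xi(1-\xi)\E[\partial_jB(\bz)]$. So $\|\nabla a(x)\|$ is at most $1/(2\xi)$ times the norm of the vector of these covariances. For a unit vector $w$, let $Z=\langle w,\bz-\E\bz\rangle$. Jensen's inequality and Hoeffding's lemma give $\exp(\lambda\E[Z\mid B=1])\le e^{\lambda^2/2}/a(x)$ for all $\lambda>0$. Optimizing $\lambda$ gives $\E[B(\bz)Z]\le a(x)\sqrt{2\ln(1/a(x))}$.
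\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Let $a_i(x)=\Pr[i\in A(x\odot\bn)]$. Let $1-u_i(x)$ be the corresponding frequency over a fixed list of noise patterns, long enough that it is within $2^{-3D}$ of $a_i(x)$ for all $x$ and $i$. By Lemma~\ref{lem:local}, $u$ is an efficient rate function.

For (i), let $\bz=\bx\odot\bn$, which is uniform. Then
\[
\sum_i\E[(1-a_i)\partial_if]\le\E\Big[\sum_{i\notin A(\bz)}\partial_if(\bz)\Big]+\sum_i\Pr[\partial_if(\bx)=1,\ \partial_if(\bz)=0].
\]
Lemma~\ref{lem:local} bounds the first term. The event in the second requires the noise to hit $Q(\bx)\cup Q(\bx^{\oplus i})$. So the second term is at most
\[
\xi\sum_i\E\big[\partial_if(\bx)\,(|Q(\bx)|+|Q(\bx^{\oplus i})|)\big]\le2\xi\E|Q|^2=O(\eps).
\]
Replacing $1-a_i$ by $u_i$ adds at most $d2^{-3D}\le\eps$.

For (ii), the triangle inequality gives $\|r(x)\|\le2\sum_i\|\nabla u_i(x)\|\le2\sum_i\|\nabla a_i(x)\|+1$. Apply Lemma~\ref{lem:level1} to each $a_i$. The indices with $a_i(x)\ge1/(ed)$ contribute $O(D\sqrt{\ln(ed)}/\xi)$, because $\sum_ia_i(x)\le14D$. The others contribute $O(\sqrt{\ln(ed)}/\xi)$ in total. Hence $\|r(x)\|=O(D^{7/2}/\eps)\le2^{4k}$.
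\end{proof}

\section{Proof of Theorem~\ref{thm:estimate-intro}: Estimating covariances at deep leaves}

Given a rate function, define
\[
\sigma:=\frac1{30C_1k\sqrt D},\qquad F:=P_\sigma f.
\]
For a subcube $\ell$, let $v(\ell)$ be the vector indexed by $\{0\}\cup\free(\ell)$ with entries
\[
v_0(\ell)=\E[F\mid\ell],\qquad v_i(\ell)=\E[F\bx_i\mid\ell].
\]
Up to scaling, $v_i(\ell)^2$ is the Gini gain of splitting $\ell$ on $x_i$ when the labels have conditional mean $F$.

\begin{theorem}[Formal version of Theorem~\ref{thm:estimate-intro}]\label{thm:estimate}
Let $u$ be an efficient rate function, let $T$ be an efficient tree of depth at most $2^{25k}$, and let $0<\eta\le1/2$. From an $\eta$-corrupted sample of size $n=2^{O(D)}$, one can construct in time $2^{O(D)}$ an efficient map $\hat v$ such that w.h.p.
\[
\E\|\hat v(\bell)-v(\bell)\|\le\zeta:=O\big(\eta\sqrt{\log(1/\eta)}+\delta\big).
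\]
This holds even if $u$ and $T$ depend on the sample, provided that $n$ is chosen after the bounds on their circuit sizes. The bound on the circuit size of $\hat v$ does not depend on $T$ or $n$.
\end{theorem}

A short walk remembers most of its starting point, so it almost never carries an example into a given deep leaf. A long walk forgets all but $O(D)$ relevant bits, so every example carries usable information about every leaf. We first express the short walk through long ones.

\begin{lemma}[Extrapolating from long walks]\label{lem:extrapolate}
There are explicit times $t_m\in[25k,105k]$ and coefficients $\kappa_m$, at most $O(D)$ of each, such that
\[
\sum_m|\kappa_m|\le2^{O(k^3\sqrt D)}\qquad\text{and}\qquad\Big\|P_\sigma-\sum_m\kappa_mP_{t_m}\Big\|_{2\to2}\le\delta.
\]
\end{lemma}

\begin{proof}
Let $N=\lceil25k^2/\sigma\rceil=O(k^3\sqrt D)$ and
\[
\pi(y)=\Pr[\mathrm{Bin}(4N,y)\ge N]=\sum_{j\ge N}\binom{4N}jy^j(1-y)^{4N-j}.
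\]
For $y\in[0,1/2]$ we have $y^k\le\delta$. For $y\in[1/2,1]$ we have $1-\pi(y)\le e^{-N/2}\le\delta$. So $|y^k-y^k\pi(y)|\le\delta$ on $[0,1]$. The monomials of $y^k\pi(y)$ have degrees between $k+N$ and $k+4N$, and their coefficients have total magnitude at most $3^{4N}$. Substitute $P_{\sigma/k}$ for $y$.
\end{proof}

Call a run of the walk \emph{good for $\ell$} if the following two numbers sum to at most $300D$: the number of coordinates whose last ring was refused, and the number of coordinates fixed by $\ell$ that never rang.

\begin{lemma}[Long walks forget almost everything]\label{lem:forget}
Run the walk from a uniform point for time $t\in[25k,105k]$. Except with probability $e^{-\Omega(D/\log k)}$, the run is good for the leaf of $T$ in which it ends.
\end{lemma}

\begin{proof}
For $j=0,\dots,\lfloor t\rfloor$, let $X_j$ count the coordinates that have a refused ring in $(t-j-1,t-j]$ and no ring after $t-j$. Refusals occur at total rate at most $14D$ in every state. So the number of refusals in this interval is stochastically dominated by a Poisson variable of mean $14D$. Given the past, each coordinate avoids all later rings independently with probability $e^{-j}$. Hence $X_j$ is dominated by a Poisson variable of mean $\mu_j=14De^{-j}$.

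Let $H=\sum_{j\le t}1/(j+1)=O(\log k)$ and $a_j=14De^{2-j/2}+D/((j+1)H)$. The Poisson tail bound gives
\[
\Pr[X_j\ge a_j]\le(e\mu_j/a_j)^{a_j}\le e^{-(1+j/2)a_j}\le e^{-D/(2H)}.
\]
Since $\sum_ja_j\le270D$, the first number exceeds $270D$ with probability $e^{-\Omega(D/\log k)}$.

For each fixed schedule of rings the endpoint is uniform, so the final leaf is independent of the schedule. Given that leaf, the second number is binomial with mean at most $2^{25k}e^{-t}\le1$. It is at least $D$ with probability at most $1/D!$.
\end{proof}

A \emph{test} $c$ assigns to each leaf $\ell$ of $T$ a vector $c(\ell)$ of norm at most $1$, indexed by $\{0\}\cup\free(\ell)$. It defines the function
\[
\psi_c(x)=c_0(\ell)+\sum_{i\in\free(\ell)}c_i(\ell)x_i\qquad\text{for }x\in\ell.
\]
We have $\|\psi_c\|_2\le1$. On each leaf the sum over $i$ is a $1$-subgaussian variable $Z$, and $\psi_c^2\le2+2Z^2$. So $\E e^{\psi_c^2/8}\le e^{1/4}\sqrt2\le2$. By Jensen's inequality and self-adjointness,
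\begin{equation}\label{eq:test}
\E e^{(P_\sigma\psi_c)^2/8}\le2\qquad\text{and}\qquad\E\langle v(\bell),c(\bell)\rangle=\E[F\psi_c]=\E[f\cdot P_\sigma\psi_c].
\end{equation}

\begin{lemma}[Bounded example weights]\label{lem:features}
From $u$ one can construct an efficient map $\varphi(x,\ell)\in\R^{\{0\}\cup\free(\ell)}$, of norm at most $2^{O(D)}$, such that w.h.p.\ the following holds. For every test $c$, the function $p_c(x):=\E_{\bell}\langle\varphi(x,\bell),c(\bell)\rangle$ satisfies $\|p_c-P_\sigma\psi_c\|_2\le3\delta$.
\end{lemma}

\begin{proof}
Fix $t\in[25k,105k]$. Let $\bz$ be the endpoint of a run of length $t$ from $x$, with the convention $\bz_0=1$. Define
\[
\varphi^t_i(x,\ell)=2^{|\ell|}\,\E\big[\bz_i\,\Ind[\bz\in\ell]\,\Ind[\text{the run is good for }\ell]\big].
\]

\emph{Accuracy.} The leaf $\ell$ has probability $2^{-|\ell|}$. So $\E_{\bell}\langle\varphi^t(x,\bell),c(\bell)\rangle$ is the expectation of $\psi_c(\bz)$ with the bad runs contributing zero. By Lemma~\ref{lem:forget}, its $L^2$ distance from $P_t\psi_c$ is at most
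\[
\E\big[\psi_c(\bz)^2\Ind[\text{bad}]\big]^{1/2}\le\|\psi_c\|_4\Pr[\text{bad}]^{1/4}\le e^{-\Omega(D/\log k)}.
\]
Take $\varphi=\sum_m\kappa_m\varphi^{t_m}$. By Lemma~\ref{lem:extrapolate} and \eqref{eq:params},
\[
\|p_c-P_\sigma\psi_c\|_2\le\delta+2^{O(k^3\sqrt D)}e^{-\Omega(D/\log k)}\le2\delta.
\]

\emph{Computation.} Fix all the randomness of the run except the bits proposed at the last rings of the coordinates fixed by $\ell$. The \emph{forced run} sets each of these bits to the value required by $\ell$. Let $X$ be the number of coordinates fixed by $\ell$ that, in the forced run, never ring or have their last ring refused.

Any run that ends in $\ell$ has the same states and refusals as the forced run. Indeed, an accepted last ring must have proposed the required value, and a refused one does not use its bit. Conversely, a run coincides with the forced run exactly when $|\ell|-X$ specified bits take the required values. This has probability $2^{X-|\ell|}$. Therefore
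\[
\varphi^t_i(x,\ell)=\E_{\text{forced run}}\big[2^X\bz_i\,\Ind[\bz\in\ell]\,\Ind[\text{the run is good for }\ell]\big].
\]
The integrand is efficiently samplable and bounded by $2^{300D}$. Fixing the seeds gives an efficient version of $\varphi$ with error at most $\delta$ in norm for every $x$ and every subcube $\ell$.
\end{proof}

Without noise, the average of $f(x_a)\varphi(x_a,\ell)$ over the sample would now prove Theorem~\ref{thm:estimate}. With noise, we must reduce the weight of examples at which $\varphi$ is abnormally large.

Let $\mathcal H$ be the Hilbert space of all assignments $c$ of vectors to leaves, with inner product $\E\langle c(\bell),c'(\bell)\rangle$. Tests lie in its unit ball. Each $\varphi(x,\cdot)$ belongs to $\mathcal H$ and has norm at most some $\Lambda=2^{O(D)}$. Put $\theta=16\ln(1/\eta)$. Call a list of points \emph{representative} if, for all $c$ in the unit ball, the empirical means of $fp_c$, $p_c^2$, and $(p_c^2-\theta)_+$ are within $\delta^2$ of their expectations. The next lemma is proved in Appendix~\ref{apx:filter}.

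\begin{lemma}[Reweighting a corrupted sample]\label{lem:filter}
For $n$ at least a large constant times $k\Lambda^4/\delta^4$, a list of $n$ uniform points is representative except with probability $e^{-\Omega(n\delta^4/\Lambda^4)}$. If the clean points are representative, then in time $\poly(n,2^D)$ one can w.h.p.\ find weights $w_a\in[0,1]$ such that every test $c$ satisfies
\[
\Big|\frac1n\sum_aw_a\hat y_a\,p_c(\hat x_a)-\E[fp_c]\Big|=O\big(\eta\sqrt{\log(1/\eta)}+\delta\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:estimate}]
Let $S=2^{O(D)}$ bound the circuit sizes of $T$ and $\varphi$. There are $2^{O(S\log S)}$ such pairs. So for $n$ a large multiple of $kS^2\Lambda^4/\delta^4$, w.h.p.\ the clean points are representative for all of them at once.

Take the weights from Lemma~\ref{lem:filter} and let $\bar v(\ell)=\frac1n\sum_aw_a\hat y_a\varphi(\hat x_a,\ell)$. By Lemmas~\ref{lem:features} and~\ref{lem:filter} and \eqref{eq:test}, every test satisfies
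\[
\E\langle\bar v(\bell)-v(\bell),c(\bell)\rangle=O\big(\eta\sqrt{\log(1/\eta)}+\delta\big).
\]
Choose $c(\ell)$ to be the unit vector in the direction of $\bar v(\ell)-v(\ell)$. The left side becomes $\E\|\bar v(\bell)-v(\bell)\|$.

Finally we remove the dependence on $n$. Draw $a$ uniformly, and take $\hat y_a\varphi(\hat x_a,\cdot)$ with probability $w_a$ and $0$ otherwise. Let $\hat v$ be the average of $2^{20k}\Lambda^2/\delta^2$ independent such draws. By Chebyshev's inequality, w.h.p.\ $\hat v$ is within $\delta$ of $\bar v$ in $\mathcal H$. Its circuit uses only $\varphi$ and the drawn examples.
\end{proof}

\section{Proof of Theorem~\ref{thm:main-intro}: Learning monotone decision trees to high accuracy}

\begin{theorem}[Formal version of Theorem~\ref{thm:main-intro}]\label{thm:main}
There is an absolute constant $c>0$ such that the following holds. Let $f:\bits^d\to\bits$ be monotone and computed by a decision tree of size at most $s$, where $s\ge2$. Let $\eps\in(0,1/2]$ and
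\[
\eta\le\frac{c\,\eps}{\sqrt{\log s\cdot\log((\log s)/\eps)}}.
\]
Given $s$, $\eps$, and uniform examples with nasty noise of rate $\eta$, the algorithm in Figure~\ref{fig} outputs with probability at least $0.99$ a circuit $h$ of size $\poly(d,s,1/\eps)$ with $\dist(h,f)\le\eps$. Its sample size and running time are $\poly(d,s)\cdot2^{\tilde O(\log^6(1/\eps))}$.
\end{theorem}

Since the rates depend on the state, $F$ need not be monotone. Its failure to be monotone is controlled by a quantity that the learner can compute without labels. Define
\[
\beta_j:=\int_0^\sigma P_tr_j\,dt,\qquad b_j(\ell):=\E[\beta_j\mid\ell].
\]
Fixing the seeds gives efficient estimates $\hat b_j(\ell)$ that are within $\delta^2$ of $b_j(\ell)$ for all $j$ and all subcubes $\ell$.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\linewidth}
\textsc{SmoothedTopDown}$(s,\eps)$: set $h\equiv1$, $\alpha=1$, and $K=2^{12k}$. While $\alpha>\eps$:
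\begin{enumerate}
\item Build a rate function $u$ from $h$ (Theorem~\ref{thm:rates}).
\item Let $T$ be a single leaf. Repeat $K$ times:
\begin{enumerate}
\item Build $\hat v$ for the current tree (Theorem~\ref{thm:estimate}).
\item At each leaf $\ell$, let $J(\ell)$ contain the $K$ free variables with the largest $|\hat v_i(\ell)|$ and the $K$ with the largest $\hat b_i(\ell)$. If fewer than $K$ are free, take them all. Extend $\ell$ by querying all of $J(\ell)$.
\end{enumerate}
\item Build $\hat v$ once more and label each leaf $\ell$ by the sign of $\hat v_0(\ell)$.
\item Run Fact~\ref{fact:gkk} on $T$, with size $s$ and error $\eps/10$. Let $h$ be the result, and halve $\alpha$.
\end{enumerate}
Return $h$.
\end{minipage}}
\caption{The learning algorithm. The tree $T$ is never written out. It is stored as the list of maps $\hat v$, one per round, together with $\hat b$. The path of any given input is computed from them.}
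\label{fig}
\end{figure}

\begin{lemma}[The smoothed target is close to $f$ and almost monotone]\label{lem:monotone}
If $u$ satisfies (i) and (ii) of Theorem~\ref{thm:rates}, then $\|F-f\|_1\le\alpha/30$. Moreover, $\partial_jF(x)\ge-\beta_j(x)$ and $\|\beta(x)\|\le2^{4k}$ for all $x$ and $j$.
\end{lemma}

\begin{proof}
Along the stationary walk, $f$ changes sign at expected rate $\frac12\sum_i\E[u_i\partial_if]$. So
\[
\|F-f\|_1\le\E|f(\bx_\sigma)-f(\bx_0)|\le\sigma\sum_i\E[u_i\partial_if]\le\alpha/30.
\]

Next, run walks from $x$ and $x^{\oplus j}$ with the same clocks, the same proposed bits, and the same uniform thresholds for acceptance. Say that they \emph{separate} when one accepts a ring that the other refuses. Until then they differ at most in coordinate $j$, and they keep their initial order. The rate of separation is at most $r_j(\bx_t)$, where $\bx_t$ is the walk from $x$. So they separate by time $\sigma$ with probability at most $\beta_j(x)$. If they do not separate, monotonicity of $f$ makes the contribution to $\partial_jF(x)$ nonnegative. Otherwise the contribution is at least $-1$.

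Finally, $\|\beta(x)\|\le\sigma\max_y\|r(y)\|\le2^{4k}$.
\end{proof}

\begin{lemma}[The implicit tree is accurate]\label{lem:tree}
Suppose that, in one iteration of the outer loop, the conclusions of Theorems~\ref{thm:rates} and~\ref{thm:estimate} hold with $\zeta\le1$, and the estimates $\hat b$ are accurate. Then the labeled tree satisfies
\[
\dist(T,f)\le\alpha/10+2\zeta\sqrt{\log s}+O(\eps/D).
\]
\end{lemma}

\begin{proof}
Write $v_J$ and $b_J$ for the entries of $v(\ell)$ and $b(\ell)$ indexed by $J(\ell)$.

\emph{Some round makes little progress.} By Bessel's inequality, each round increases $\E[v_0(\bell)^2]\in[0,1]$ by at least $\E\|v_J\|^2$. By Jensen's inequality, $\E\|b_J\|^2\le\E\sum_{j\in J(\bell)}\beta_j(\bx)^2$. The sets $J$ along a path are disjoint, so these last expectations sum to at most $2^{8k}$ over all rounds. Hence in some round
\[
\E\big[\|v_J\|^2+\|b_J\|^2\big]\le(1+2^{8k})/K\le2\delta^4.
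\]

\emph{In that round $f$ is nearly constant on the leaves.} Fix a leaf $\ell$ at the start of the round. Let $q$ be the vector of query probabilities of the tree of $f$ restricted to $\ell$, indexed by $\free(\ell)$. Then $\sum_iq_i\le\log s$ and $\|q\|\le\sqrt{\log s}$. By Lemma~\ref{lem:monotone}, $|\partial_iF|\le\partial_iF+2\beta_i$. So Fact~\ref{fact:osss} gives
\[
\Cov[f,F\mid\ell]\le\sum_iq_iv_i(\ell)+2\sum_iq_ib_i(\ell).
\]
Let $\Delta=\|\hat v(\ell)-v(\ell)\|$, and note that $\|v(\ell)\|\le1$. By the choice of $J(\ell)$, every free variable $i\notin J(\ell)$ has
\[
|\hat v_i(\ell)|\le(1+\Delta)/\sqrt K,\qquad b_i(\ell)\le2^{4k}/\sqrt K+2\delta^2=3\delta^2.
\]
Splitting both sums according to membership in $J(\ell)$, we obtain
\[
\Cov[f,F\mid\ell]\le\sqrt{\log s}\,\big(\|v_J\|+\Delta+2\|b_J\|\big)+\log s\cdot\Big(\frac{1+\Delta}{\sqrt K}+6\delta^2\Big).
\]
The average of the right side over leaves is at most $\zeta\sqrt{\log s}+O(D\delta^2)$. Let $\bar f(x)$ be the mean of $f$ on the leaf of $x$. The average of the left side is
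\[
\E[F(f-\bar f)]\ge\E[f(f-\bar f)]-2\|F-f\|_1=\E\Var[f\mid\bell]-2\|F-f\|_1.
\]
Therefore
\[
\E\Var[f\mid\bell]\le2\|F-f\|_1+\zeta\sqrt{\log s}+O(\eps/D).
\]
Refining a tree cannot increase the left side, so the bound also holds for the final tree.

\emph{The labels are accurate.} For the final tree, $\|f-\bar f\|_1=\E\Var[f\mid\bell]$ because $f$ is $\pm1$-valued. Hence
\[
\dist(T,f)\le\E|\hat v_0(\bell)-f(\bx)|\le\zeta+\|F-f\|_1+\E\Var[f\mid\bell].
\]
The lemma follows from $\|F-f\|_1\le\alpha/30$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\eta$ equals its stated upper bound. Then
\[
\zeta\sqrt{\log s}=O\big(c\sqrt{\log(1/c)}\,\eps+\eps/\sqrt D\big).
\]
Suppose that an iteration starts with $\dist(h,f)\le\alpha$. For small $c$ and large $C_0$, Lemma~\ref{lem:tree} gives $\dist(T,f)\le\alpha/5$. Since $f$ is a size-$s$ tree, the new hypothesis is within $\alpha/5+\eps/10$ of $T$. It is therefore within $\alpha/2$ of $f$. After at most $k$ iterations the error is at most $\eps$. There are $O(k2^{12k})$ randomized steps, each failing with probability $O(2^{-20k})$, so all succeed with probability at least $0.99$.

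It remains to check that circuit sizes do not compound. Because of Step~4, every iteration starts with a circuit $h$ of size $\poly(d,s,1/\eps)$. So $u$, $\hat b$, and each $\hat v$ have size $2^{O(D)}$, with absolute constants in the exponent. The circuit for $T$ evaluates $O(K)$ of these maps in sequence, and so also has size $2^{O(D)}$. None of these bounds depends on $n$. We can thus choose $n=2^{O(D)}$ last and use the same sample throughout. The total time is $2^{O(D)}=\poly(d,s)\cdot2^{\tilde O(\log^6(1/\eps))}$.
\end{proof}

\section{Conclusion}

We have shown that monotone decision trees can be learned in polynomial time to errors far below the reach of low-degree approximation, and at a noise rate close to the statistical query limit. The splitting rule is still based on covariances with the label. What changes is how these covariances are estimated: every example contributes to every leaf, with weights learned from the previous hypothesis.

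Two questions remain. The first is whether time $\poly(d,s,1/\eps)$ is possible. Our exponent $6$ is unlikely to be tight, but tuning will not suffice. The martingale bound in Lemma~\ref{lem:local} gives no saving once the error set has measure $s^{-\Omega(1)}$. The second is whether the result extends to product distributions, the setting considered in \cite{BLMT22}. We have treated only the uniform distribution. The degree of our polynomial is also large, and we make no claim that the algorithm is practical.

\appendix

\section{Other related work}\label{apx:related}

\paragraph{Learning general decision trees.}
Without monotonicity, size-$s$ trees can be learned from random examples in time $d^{O(\log s)}$~\cite{EH89}. With membership queries they can be learned in polynomial time under the uniform distribution~\cite{KM93,GKK08}. Vardi~\cite{Var} rules out polynomial-time distribution-free learning under a subexponential LWE assumption.

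\paragraph{Origins of our tools.}
The analysis of greedy splitting by a potential function goes back to Kearns and Mansour~\cite{KM96}. It was combined with the OSSS inequality for monotone targets in \cite{BLT20,BLMT22}. The identity between influence and the martingale $M$ in Lemma~\ref{lem:local} is due to \cite{OS07}. Growing a tree on a noise-smoothed target, and evaluating such a tree one path at a time, appear in \cite{BGLT20,BLT22}, with noise that does not depend on the input. Approximating a function separately on random restrictions is also the starting point of Gheorghiu's query algorithm for DNFs~\cite{Ghe}. Lemma~\ref{lem:filter} adapts the second-moment reweighting of robust statistics~\cite{DKKLMS16}, which was applied to polynomial features in \cite{DKS18,KSTV25}.

To our knowledge, the new steps are learning the rates of the walk from local trees, estimating statistics of the smoothed target at deep leaves, and the error-halving loop that joins the two.

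\section{Reweighting a corrupted sample}\label{apx:filter}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
\emph{Representative lists.} Take $\Lambda\ge1$. The functions $p_c$, for $c$ in the unit ball of $\mathcal H$, have Rademacher complexity at most $\Lambda/\sqrt n$. Each of the three statistics is an $O(\Lambda)$-Lipschitz function of $p_c(x)$ and is bounded by $\Lambda^2$. By symmetrization and contraction~\cite{BM02}, the expected largest deviation is $O(\Lambda^2/\sqrt n)$. McDiarmid's inequality gives the first claim.

\emph{Finding the weights.} Draw $n$ fresh unlabeled uniform points $x'_a$, which are w.h.p.\ representative. Over $w\in[0,1]^n$ with $\sum_aw_a\ge(1-\eta)n$, minimize the convex function
\[
\Phi(w)=\sup_{\|c\|_{\mathcal H}\le1}\ \frac1n\sum_a\big(w_ap_c(\hat x_a)^2-p_c(x'_a)^2\big).
\]
The indicator of the unreplaced examples has $\Phi\le2\delta^2$.

Let $\Gamma$ be the Gram matrix in $\mathcal H$ of the $2n$ vectors $\varphi(\hat x_a,\cdot)$ and $\varphi(x'_a,\cdot)$. Then $n\Phi(w)$ is the positive part of the top eigenvalue of $\Gamma^{1/2}\mathrm{diag}(w,-\mathbf 1)\Gamma^{1/2}$. Sampling leaves of $T$ gives a positive semidefinite estimate $\Gamma'$ of $\Gamma$ to any precision $1/\poly(n,2^D)$. In operator norm, $\|\Gamma^{1/2}-\Gamma'^{1/2}\|\le\|\Gamma-\Gamma'\|^{1/2}$. So semidefinite programming finds a feasible $w$ with $\Phi(w)\le3\delta^2$ in the stated time.

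\emph{Accuracy.} Fix a test $c$, and write $p=p_c$ and $g=P_\sigma\psi_c$. Let $B$ be the set of replaced indices. Define the weight lost from the clean sample by $w'_a=1$ for $a\in B$ and $w'_a=1-w_a$ otherwise. Then $\sum_aw'_a\le2\eta n$. Put $Z=\frac1n\sum_aw'_ap(x_a)^2$.

Since the clean points are representative,
\[
Z\le2\eta\theta+\E(p^2-\theta)_++\delta^2.
\]
Pointwise, $(p^2-\theta)_+\le2(p-g)^2+(2g^2-\theta)_+\le2(p-g)^2+16e^{g^2/8-\theta/16}$. By Lemma~\ref{lem:features} and \eqref{eq:test}, it follows that $Z=O(\eta\log(1/\eta)+\delta^2)$.

Both lists are representative and $\Phi(w)\le3\delta^2$, so $\frac1n\sum_aw_ap(\hat x_a)^2\le\frac1n\sum_ap(x_a)^2+5\delta^2$. Subtracting the weighted unreplaced terms from both sides gives
\[
\frac1n\sum_{a\in B}w_ap(\hat x_a)^2\le Z+5\delta^2.
\]
Finally,
\[
\frac1n\sum_aw_a\hat y_ap(\hat x_a)-\frac1n\sum_af(x_a)p(x_a)=\frac1n\sum_{a\in B}w_a\hat y_ap(\hat x_a)-\frac1n\sum_aw'_af(x_a)p(x_a).
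\]
By Cauchy--Schwarz, the right side has magnitude at most
\[
\sqrt{\eta(Z+5\delta^2)}+\sqrt{2\eta Z}=O\big(\eta\sqrt{\log(1/\eta)}+\delta\big).
\]
The clean average on the left is within $\delta^2$ of $\E[fp]$, which completes the proof.
\end{proof}

\end{document}
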